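# Learning Depth-2 Neural Networks in Polynomial Time from Poisoned, Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with bias-free depth-2 ReLU networks that have nonnegative outer weights and arbitrary hidden weights. Learners running in time polynomial in the dimension $n$, the width $k$ and the inverse accuracy $1/\epsilon$ were found only recently, and only for Gaussian inputs. We give such a learner for every input distribution that can be efficiently split into the difference of two independent, identically distributed halves. Any moment beyond the second suffices. This covers independent coordinates with unknown symmetric infinitely divisible laws, such as Laplace, logistic and Student's $t$, as well as discrete and dependent inputs. When the halves are observed, the guarantee is distribution-free apart from the moment bound. The adversary may distort every output by $(\epsilon/k)^{O(1)}$ and replace an $(\epsilon/k)^{O(1)}$ fraction of the examples, inputs included. Neither budget depends on $n$. We also show that symmetry of the inputs alone does not suffice for statistical query algorithms, and that the distortion budget must decay polynomially in $k$ if noisy parities are hard to learn.

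## 1 Introduction

Neural networks can be misled by small changes to their test inputs [1]. A data-poisoning adversary acts earlier, by tampering with the training set. A provable defense against it must include a provable training algorithm for clean data, and few of these exist for networks of finite width.

Karmakar, Mukherjee and Papamarkou [2] gave a defense for single-filter networks $\frac1k\sum_i\sigma(w^\top A_ix)$ under bounded distortions of the outputs. Their inputs need only be symmetric with four finite moments. Like the work it builds on [3], their analysis needs the average of the known matrices $A_i$ to have full row rank. The filter is then determined by the linear part of the network. They asked for guarantees covering broader classes of networks, fewer finite moments, non-additive attacks and corrupted inputs.

In this work we obtain all four extensions together, in fully polynomial time, for a large family of symmetric distributions. The family contains every input distribution used in the experiments of [2].

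### 1.1 Related work

For Gaussian inputs and nonnegative outer weights, successive algorithms had running times containing the terms $(k/\epsilon)^{O(k^2)}$ [4], $(k/\epsilon)^{O(\log^2k)}$ [5] and $2^{\mathrm{poly}(1/\epsilon)}$ [6]. Fully polynomial time was reached in 2026 by Diakonikolas, Diakonikolas, Wang and Zarifis [7] and by Zheng [8]. These are the results closest to ours. Both rely on Hermite tensors and on exact Gaussian localization, and [8] lists non-Gaussian inputs as a direction for further work. With Gaussian inputs a few negative outer weights can be allowed [9], while arbitrary signs are cryptographically hard under small output noise [10].

Beyond the Gaussian, the known efficient methods use score functions or several outputs, together with non-degeneracy of the weights [11–13]. Kernel methods handle arbitrary bounded inputs in time exponential in $1/\epsilon$ [14]. Robust learning has also been studied for multi-index models with log-concave inputs [15], and for Gaussian single-index models with corrupted inputs [16]. We know of no earlier $\mathrm{poly}(n,k,1/\epsilon)$ algorithm for arbitrary positive sums of ReLUs even with clean data and independent Laplace coordinates.

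Several of our ingredients have precedents.

- Alternating tensor expansion with spectral compression is the idea behind implicit moment estimation [17, 6, 8].
- Networks were built layer by layer from products and singular value decompositions in [18].
- Identity (3) below is Schoenberg's negative-type property of the absolute value [19], familiar from energy statistics [20].
- Splitting an observation into independent parts is known as data thinning [21].
- Robust mean estimators were used as subroutines for learning in [22].

The new step is to use identity (3) to follow the unknown waves $\exp(\mathrm it\,w_i^\top z)$ continuously from frequency $t=0$. This requires no orthogonal polynomials and never estimates a hidden weight $w_i$.

### 1.2 Summary of results and outline

Theorem 1 gives a fully polynomial learner that resists poisoning whenever the input can be split into two independent halves. The hidden weights need no separation, rank or conditioning assumption. Corollary 1 applies the theorem to three families of inputs. Theorem 2 gives the two lower bounds.

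Our predictor is not itself a depth-2 network, and we do not recover the weights. Its error scales as a small power of the attack size. In their narrower settings, [2] and [8] return networks and have error linear in the distortion, so our theorem does not subsume those guarantees. Our exponents are large and have not been optimized.

**Outline of the paper.** Section 2 describes the model and the algorithm. Section 3 states the results and sketches the main proof. Section 4 lists open questions. Complete proofs are in Appendices A–E.

## 2 Mathematical setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Fix $\kappa\in(0,1]$ and put $p=2+2\kappa$. Running times count real arithmetic operations and matrix decompositions.

**Definition 1 (Positive networks of depth 2 and width $k$).** The class $\mathcal F_k$ consists of the functions on $\mathbb R^n$ of the form
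$$f(x)=\ell^\top x+\sum_{i=1}^ka_i|w_i^\top x|,\qquad \|\ell\|\le1,\quad\|w_i\|=1,\quad a_i\ge0,\quad\sum_ia_i\le1 .$$

The leaky ReLU with slope $\alpha\in[0,1]$ is $\sigma(u)=\frac{1+\alpha}2u+\frac{1-\alpha}2|u|$. Hence $\mathcal F_k$ contains every network $\sum_{i\le k}q_i\sigma(v_i^\top x)$ with $q_i\ge0$ and $\sum_iq_i\|v_i\|\le1$. Up to scale, it contains the single-filter networks of [2] with arbitrary, even unknown, matrices $A_i$.

**Assumption 1 (Two independent halves).** The input $x$ has the law of $z-z'$, where $z$ and $z'$ are independent draws from a distribution $\mathcal Q$ on $\mathbb R^n$.

**Assumption 2 (More than two moments).** We have $\|v^\top z\|_p\le\|v\|$ for all $v\in\mathbb R^n$, and the output $y$ satisfies $\|y\|_p\le1$.

Since $f$ is positively homogeneous, the constants $1$ above only fix the scale.

A *splitter* is a randomized procedure that maps $x$ to a pair with difference $x$. Its *error* is the total variation distance between $\mathcal Q\otimes\mathcal Q$ and the law of this pair, for $x$ drawn from the input distribution. For example, if $x$ is a centered Gaussian and $\tilde x$ is a fresh copy of it, then $\big((\tilde x+x)/2,(\tilde x-x)/2\big)$ is a splitter with error zero. The learner accesses $\mathcal Q$ only through a splitter.

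**Definition 2 (The attack).** A $(\theta,\beta)$-poisoned sample of size $N$ for $f$ is produced in three steps.

1. Independent copies of $(x,y)$ are drawn from any law that satisfies Assumptions 1 and 2 and has $\|\mathbb E[y\mid x]-f(x)\|_2\le\theta$.
2. The adversary inspects the whole sample and adds a number in $[-\theta,\theta]$ to each output.
3. The adversary replaces up to $\beta N$ examples by arbitrary pairs.

The attack of [2] is a special case of step 2.

**Queries.** The algorithm uses the data only to estimate expectations $\mathbb E[U\Phi]$ of the following kind:

- $\Phi$ is a vector-valued function of $(z,z')$ with $\mathbb E[\Phi\Phi^\top]\preceq I$;
- $U$ is either $y$ or a function of $(z,z')$ with $\|U\|_p\le1$.

We call $(U,\Phi)$ a *query*. An answer is *$\nu$-accurate* if it is within Euclidean distance $\nu$ of $\mathbb E[U\Phi]$. Matrices are treated as vectors. The symbol $\widehat{\mathbb E}$ denotes an estimate obtained from a query, rescaled if necessary. Appendix C shows how to answer queries from a poisoned sample.

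We use two subroutines.

> **Prune$(g,\eta)$.** Obtain $\hat\mu=\widehat{\mathbb E}[g(z)]$ and $\hat M=\widehat{\mathbb E}[y\,g(z)g(z')^\top]$. Take the span of $\hat\mu$ and of the right singular vectors of $\hat M$ with singular value above $\eta$. Return a matrix $V$ whose columns are an orthonormal basis of this span.

> **Solve$(\Phi,v,H)$.** Start from $b_0=0$ and iterate $b_{j+1}=b_j+v-\widehat{\mathbb E}[(b_j^\top\Phi)\Phi]$. Return $b_H$.

Solve is Richardson's iteration, which is the Tron update of [2, 3] for a linear model. For a vector $u$, write $[u]_R=u\,\mathbf 1\{\|u\|\le R\}$. The parameters below are fixed in Appendix A.

> **Algorithm 1 (Split-Tron).**
>
> 1. Split every training input.
> 2. *Reduce the dimension.* Let $V=\mathrm{Prune}(z,\eta_1)$. Let $W$ have the columns $\mathrm{Solve}(z,v,H_1)$, where $v$ runs over the columns of $V$. Set $\psi(z)=[W^\top z]_R$.
> 3. *Grow features.* Set $s_0(z)=1$. For $j=0,\dots,J-1$:
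>    - Expand: $g=(s_j,\ \tau\,\psi\otimes s_j)$.
>    - Whiten: $\tilde g=(\hat G+2\lambda I)^{-1/2}g$, where $\hat G$ is the symmetric part of $\widehat{\mathbb E}[g(z)g(z)^\top]$.
>    - Prune and truncate: $V_j=\mathrm{Prune}(\tilde g,\eta_2)$ and $s_{j+1}=[V_j^\top\tilde g]_B$.
> 4. *Fit.* Put $\bar s=(s_0,\dots,s_J)$ and $\Phi=L^{-1}\big(z-z',\ \bar s(z)\otimes\bar s(z')\big)$. Let $b=\mathrm{Solve}(\Phi,\widehat{\mathbb E}[y\Phi],H_2)$.
> 5. Output the predictor $h$ that splits its input $x$ into $(z,z')$ and returns $b^\top\Phi(z,z')$.

## 3 Probabilistic performance bounds

### 3.1 The main theorem

**Theorem 1 (Polynomial-time learning under attack).** For each $\kappa\in(0,1]$ there is a constant $C$ with the following property. Let $f\in\mathcal F_k$ and $\epsilon,\delta\in(0,1/2)$, and let Assumptions 1 and 2 hold. Suppose that $\theta$, $\beta$ and the error of the splitter are all at most $(\epsilon/k)^C$. Then Algorithm 1, run on a $(\theta,\beta)$-poisoned sample, returns with probability at least $1-\delta$ a predictor $h$ such that
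$$\mathbb E\big[(h(x)-f(x))^2\big]\le\epsilon^2 .$$
The expectation is over a fresh input and its split. The sample size, the training time and the time to evaluate $h$ are $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$, in addition to one call of the splitter per input.

**Remark 1.**

1. The distribution $\mathcal Q$ need not be symmetric, continuous, isotropic or a product measure.
2. Mean-zero output noise is not charged to $\theta$. It may be heavy-tailed and depend on $x$.
3. Two moments would not suffice. Let $n=1$, and let $z$ equal $\pm\rho^{-1/2}$ with probability $\rho/2$ each and $0$ otherwise. The networks $0$ and $|x|/2$ are at $L^2$ distance $2^{-1/2}$, yet they typically agree on $o(1/\rho)$ examples.

### 3.2 Sketch of the proof of the main theorem

Put $X_i=w_i^\top z$, and define the *wave* of neuron $i$ at frequency $t$ by $e_{i,t}=\exp(\mathrm itX_i)$. The formula
$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt\tag{1}$$
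expresses the nonlinear part of $f(z-z')$ through the products $e_{i,t}(z)\overline{e_{i,t}(z')}$. It is therefore enough to find polynomially many features whose span nearly contains these waves, up to a polynomial frequency.

At $t=0$ every wave is the constant $1$. Moreover $e_{i,t+\tau}\approx(1+\mathrm i\tau X_i)e_{i,t}$. So multiplying the current features by linear functions advances the frequency of all neurons at once. Repeating this step would produce exponentially many features.

Pruning prevents that growth. For a centered feature $u$, the quantity $-\mathbb E[f(x)u(z)u(z')]$ can be estimated from the data. It is a sum of nonnegative terms, one for each neuron and frequency. If it is small, then $u$ is nearly orthogonal to every relevant wave and can be discarded. Bessel's inequality bounds the number of surviving features by the same polynomial at every step.

Finally, multiplication by $\exp(\mathrm i\tau X_i)$ preserves the $L^2$ norm. The errors of successive steps therefore add up and are never amplified.

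### 3.3 Performance bounds for specific input distributions

**Corollary 1.** The conclusion of Theorem 1 holds in each of the following settings, without being given a splitter.

1. *Unknown product distributions.* The coordinates of $x$ are independent, symmetric and infinitely divisible, scaled so that $\|x_j\|_p\le1/4$. Their laws may differ and may be unknown, provided that the learner has polynomially many unpoisoned unlabeled inputs. If only outputs are attacked, a part of the training inputs serves this purpose.
2. *Log-concave halves.* The distribution $\mathcal Q$ satisfies Assumption 2 and has density proportional to $e^{-P}$. The learner can evaluate $\nabla P$, and $\mu I\preceq\nabla^2P\preceq\Lambda I$ for known $\mu,\Lambda>0$. The running time is also polynomial in $\Lambda/\mu$.
3. *Observed pairs.* The examples and the test points come as pairs $(z,z')$, and $\mathcal Q$ is any unknown distribution satisfying Assumption 2. Here Definition 2 is read with $(z,z')$ in place of $x$.

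The first setting includes Gaussian, Laplace and logistic coordinates, and Student's $t$ with more than two degrees of freedom [24]. In particular, it includes the $t(4)$ inputs that [2] could treat only by simulation. The third setting says that $\ell_1$ metrics $\sum_ia_i|w_i^\top(z-z')|$ can be learned in fully polynomial time from labeled random pairs, under no distributional assumption beyond a moment bound.

### 3.4 Limits in the worst case

Assumption 1 is stronger than the symmetry assumed in [2], and our attack budget shrinks with the width. Neither feature can simply be removed.

A *statistical query* algorithm with tolerance $\nu$ sees expectations of functions $\phi(x,y)\in[-1,1]$ of its choice, up to an adversarial error $\nu$. The *LPN assumption* (see [25]) says that no polynomial-time algorithm recovers $b\in\{0,1\}^n$ from uniformly random vectors $a$ and the parities $a^\top b\bmod2$, each flipped independently with probability $1/4$.

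**Theorem 2.**

1. Let $x$ be uniform on $\{\pm1\}^n$, let $2\le r\le n$ be even, and let $k=2^{r-1}$. There is an absolute constant $c>0$ for which the following holds. Any algorithm making $Q$ statistical queries of tolerance $\nu$ to clean data has a target in $\mathcal F_k$ on which it reaches $L^2$ error $c/r$ with probability at most $(Q\nu^{-2}+1)/\binom nr$.
2. Let $\mathcal Q$ be uniform on $\{\pm\frac12\}^n$, which satisfies Assumption 2 and has an efficient exact splitter. Fix an integer $D\ge6$. Under the LPN assumption, no polynomial-time algorithm learns $\mathcal F_k$ with probability $2/3$ when $k=n^D$, $\epsilon=n^{-3}$, $\theta=k^{-1/2}$ and $\beta=0$.

For $k\le n$, part 1 gives statistical query complexity $n^{\Omega(\log k)}$. By contrast, Theorem 1 applies when the input is the difference of two such sign vectors. Part 2, with $D$ large, shows that the bound on $\theta$ in Theorem 1 cannot be relaxed to $\epsilon^Ck^{-c'}$ for any constants $C$ and $c'<1/2$.

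## 4 Conclusion

Positive depth-2 networks can be learned in fully polynomial time whenever the input can be split into two independent halves. The guarantee survives heavy tails and the poisoning of both inputs and outputs.

Three questions remain open. The first is whether polynomial time is possible for all log-concave inputs, or even for the uniform distribution on $[-1,1]^n$. The second is whether the predictor can be made a depth-2 network under non-Gaussian inputs. The third is to find the best exponents in the trade-off between accuracy, width and attack size.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] S. Karmakar, A. Mukherjee, T. Papamarkou. Depth-2 neural networks under a data-poisoning attack. arXiv:2005.01699.

[3] S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. ICML, 2018.

[4] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.

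[5] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[6] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[7] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[8] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[9] Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.

[10] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

[11] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[12] W. Gao, A. Makkuva, S. Oh, P. Viswanath. Learning one-hidden-layer neural networks under general input distributions. arXiv:1810.04133.

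[13] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. arXiv:1810.06793.

[14] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.

[15] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[16] S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

[17] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[18] R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045.

[19] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 1938.

[20] G. Székely, M. Rizzo. Energy statistics: a class of statistics based on distances. J. Statist. Plann. Inference 143, 2013.

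[21] A. Neufeld, A. Dharamshi, L. Gao, D. Witten. Data thinning for convolution-closed distributions. JMLR 25, 2024.

[22] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. J. R. Stat. Soc. B 82, 2020.

[23] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020. arXiv:2007.15618.

[24] F. Steutel, K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line.* Marcel Dekker, 2004.

[25] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM 50, 2003.

[26] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79, 2017.

[27] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

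## Appendix A. Proof of Theorem 1

All expectations refer to an exact split of the law in step 1 of Definition 2. Thus $\|\mathbb E[y\mid z,z']-f(x)\|_2\le\theta$. We repeatedly use the following consequence of Cauchy–Schwarz, valid for real or complex $U$:
$$\mathbb E[\Phi\Phi^\top]\preceq I\quad\Longrightarrow\quad\|\mathbb E[U\Phi]\|\le\|U\|_2 .\tag{2}$$

### A.1 Parameters

Set
$$a_*=\frac{\epsilon}{20k},\quad T=\Big(\frac{100}\epsilon\Big)^{1/\kappa},\quad\gamma=\frac\epsilon{100T},\quad\zeta=\frac{\gamma^2}{16T},\quad\omega(\eta)=6\Big(\frac{T^2\eta}{a_*}\Big)^{1/3}.$$
Call neuron $i$ *heavy* if $a_i\ge a_*$. Define the remaining parameters in the following order, where $\eta_1$ and $\eta_2$ are specified through $\omega$:
$$H_1=\Big\lceil\frac{16}{\zeta^2}\Big\rceil,\quad t_1=\Big(\frac\zeta{16H_1}\Big)^{1/\kappa},\quad\omega(\eta_1)=\frac{t_1\zeta}{8H_1},\quad m_1=\frac5{\eta_1^2},\quad R=2H_1\sqrt{m_1}\Big(\frac4\zeta\Big)^{2/\kappa},$$
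$$\tau=\frac\zeta{R^2},\quad J=\Big\lfloor\frac T\tau\Big\rfloor,\quad\lambda=\tau\zeta=\tau^2R^2,\quad\omega(\eta_2)=\lambda,\quad m_2=\frac5{\eta_2^2},\quad B=\frac{\sqrt{m_2}}\lambda,$$
$$L=2+(J+1)B^2,\quad H_2=\Big\lceil\Big(\frac{15LT}\epsilon\Big)^2\Big\rceil,\quad\nu=\min\Big\{\eta_1,\eta_2,\frac\zeta{8H_1^2\sqrt{m_1}},\frac\lambda{2B^2},\frac\epsilon{15H_2^2}\Big\}.$$
None of these depends on $n$. Each lies between $(\epsilon/k)^{C_0}$ and $(k/\epsilon)^{C_0}$ for a constant $C_0=C_0(\kappa)$.

In Sections A.2–A.4 we assume that $\theta\le\nu$ and that all answers are $\nu$-accurate. We use Lemmas 2 and 3 of Appendix B, which analyze the two subroutines.

### A.2 Dimension reduction

**Claim 1.** For each heavy $i$ there is a real vector $c_i$ with $\|c_i\|\le1$ such that $Y_i=c_i^\top\psi$ satisfies $|Y_i|\le R$ and $\|X_i-Y_i\|_2\le\zeta$.

*Proof.* Let $\Sigma=\mathbb E[zz^\top]\preceq I$. Since $|\sin u-u|\le2|u|^{1+\kappa}$, inequality (2) and Assumption 2 give
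$$\|\mathbb E[z\sin(t_1X_i)]-t_1\Sigma w_i\|\le2t_1^{1+\kappa}.$$
By Lemma 2, $V$ has at most $m_1$ columns. Taking imaginary parts in the same lemma at $t=t_1$ gives
$$\|(I-VV^\top)\Sigma w_i\|\le\frac{\omega(\eta_1)}{t_1}+2t_1^\kappa=\frac\zeta{4H_1}.$$

Let $A=\sum_{j<H_1}(I-\Sigma)^j$. Lemma 3 gives $\|W-AV\|\le2H_1^2\nu\sqrt{m_1}\le\zeta/4$. Put $c_i=V^\top\Sigma w_i$. Then
$$w_i-Wc_i=(I-A\Sigma)w_i+A(I-VV^\top)\Sigma w_i+(AV-W)c_i .$$
After multiplication by $\Sigma^{1/2}$, each term has norm at most $\zeta/4$, by Lemma 3 and the bounds above. Hence $\|X_i-c_i^\top W^\top z\|_2\le3\zeta/4$.

We have $\|W\|\le2H_1$, so $\mathbb E\|W^\top z\|^2\le4H_1^2m_1$. The event $E=\{\|W^\top z\|>R\}$ thus has probability at most $(\zeta/4)^{4/\kappa}$. Hölder's inequality gives
$$\|X_i\mathbf 1_E\|_2\le\Pr(E)^{\kappa/p}\le\Pr(E)^{\kappa/4}\le\zeta/4 .$$
Since $Y_i$ equals $0$ on $E$ and $c_i^\top W^\top z$ off $E$, the claim follows. ∎

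### A.3 Following the waves

**Claim 2.** For $0\le j\le J$, the vector $s_j$ has at most $m_2$ entries, $\|s_j\|\le B$ everywhere, and $\mathbb E[s_js_j^\top]\preceq I$. Moreover, for each heavy $i$,
$$\|\mathbb E[s_je_{i,j\tau}]\|\ge1-8\lambda j .$$

*Proof.* The case $j=0$ is immediate. Assume the claim for some $j<J$.

*The invariants.* We have $\|g\|^2\le(1+\tau^2R^2)B^2\le2B^2$. So $\big(1,\ g(z)\otimes g(z)/(2B^2)\big)$ is a query. It yields $\|\hat G-G\|\le2B^2\nu\le\lambda$, where $G=\mathbb E[gg^\top]$. The matrix $S=\hat G+2\lambda I$ therefore satisfies
$$G+\lambda I\preceq S\preceq G+3\lambda I .$$
In particular $\mathbb E[\tilde g\tilde g^\top]\preceq I$. Applying $V_j^\top$ and truncating both preserve this inequality. Lemma 2 bounds the number of entries of $s_{j+1}$ by $m_2$, and $\|s_{j+1}\|\le B$ by definition.

*Expansion.* Fix a heavy $i$. Put $t=j\tau$ and $\varrho=\|\mathbb E[s_je_{i,t}]\|$, so that $\varrho\le1$ by (2). Choose a complex unit vector $c$ such that $v=c^\top s_j$ satisfies $\mathbb E[ve_{i,t}]=\varrho$. Then $\|v\|_2\le1$. Let $v^+=(1-\mathrm i\tau Y_i)v$. Pointwise,
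$$|v^+e_{i,t+\tau}-ve_{i,t}|=|v|\,\big|1-\mathrm i\tau Y_i-e^{-\mathrm i\tau X_i}\big|\le|v|\Big(\frac{\tau^2R^2}2+\tau|X_i-Y_i|\Big).$$
By Claim 1 and Cauchy–Schwarz, $|\mathbb E[v^+e_{i,t+\tau}]|\ge\varrho-2\lambda$. Since $Y_i$ is real, we also have $\|v^+\|_2^2\le1+\tau^2R^2=1+\lambda$.

*Whitening.* Write $v^+=d^\top g$ with $d=(c,\,-\mathrm i\,c_i\otimes c)$, so that $\|d\|^2\le2$. Then $v^+=(S^{1/2}d)^\top\tilde g$, and
$$\|S^{1/2}d\|^2\le\|v^+\|_2^2+3\lambda\|d\|^2\le1+7\lambda\le(1+4\lambda)^2 .$$
Consequently
$$\|\mathbb E[\tilde g\,e_{i,t+\tau}]\|\ge\frac{\varrho-2\lambda}{1+4\lambda}\ge\varrho-6\lambda .$$

*Pruning and truncation.* Since $t+\tau\le T$, Lemma 2 shows that applying $V_j^\top$ lowers this norm by at most $\omega(\eta_2)=\lambda$. By Markov's inequality, $\Pr(\|V_j^\top\tilde g\|>B)\le m_2/B^2=\lambda^2$. By (2), truncation then lowers the norm by at most $\lambda$. Thus $\|\mathbb E[s_{j+1}e_{i,t+\tau}]\|\ge\varrho-8\lambda$. ∎

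Now let $i$ be heavy and $t\in[0,T]$. Put $j=\lfloor t/\tau\rfloor$, $c=\mathbb E[s_je_{i,j\tau}]$ and $v_{i,t}=c^\top s_j$. Since $8\lambda j\le8T\zeta=\gamma^2/2$, we have $1-\gamma^2/2\le\|c\|\le1$. Therefore
$$\|e_{i,j\tau}-v_{i,t}\|_2^2=1-2\|c\|^2+\|c^\top s_j\|_2^2\le1-\|c\|^2\le\gamma^2 .$$
Also $\|e_{i,t}-e_{i,j\tau}\|_2\le\tau\le\gamma$. Hence $\|e_{i,t}-v_{i,t}\|_2\le2\gamma$, and $\|v_{i,t}\|_2\le1$.

### A.4 The final fit

Define
$$f^\circ(z,z')=\ell^\top x+\frac2\pi\sum_{i\text{ heavy}}a_i\int_{1/T}^T\Big(1-\operatorname{Re}\big(v_{i,t}(z)\overline{v_{i,t}(z')}\big)\Big)\frac{dt}{t^2}.$$
We compare $f^\circ$ with $f$ through (1), using $\|w_i^\top x\|_p\le2$. There are three sources of $L^2$ error.

- The neurons that are not heavy contribute at most $2ka_*=\epsilon/10$.
- In (1), the range $t<1/T$ contributes at most $\min\{|u|,u^2/T\}\le T^{-\kappa}|u|^{1+\kappa}$. The range $t>T$ contributes at most $2/T$. Omitting both ranges costs at most $6T^{-\kappa}=6\epsilon/100$.
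- We have $\cos(t\,w_i^\top x)=\operatorname{Re}\big(e_{i,t}(z)\overline{e_{i,t}(z')}\big)$. By the independence of $z$ and $z'$, replacing $e_{i,t}$ by $v_{i,t}$ changes this function by at most $4\gamma$ in $L^2$. After integration the cost is at most $4\gamma T=4\epsilon/100$.

Thus $\|f^\circ-f\|_2\le\epsilon/5$.

Each bracket in the definition of $f^\circ$ is a linear form in $\bar s(z)\otimes\bar s(z')$ whose coefficient vector has norm at most $2$. So $f^\circ=b^{\circ\top}\Phi$ with $\|b^\circ\|\le L(1+2T)\le3LT$.

By the choice of $L$, we have $\|v^\top\Phi\|_p\le\|v\|$ for all $v$. Now let $\Sigma=\mathbb E[\Phi\Phi^\top]$ and $A=\sum_{j<H_2}(I-\Sigma)^j$. Lemma 3 gives
$$\|b-A\,\mathbb E[y\Phi]\|\le2H_2^2\nu+H_2\nu\le\epsilon/5 .$$
The residual $\Delta=\mathbb E[y\mid z,z']-f^\circ$ satisfies $\|\Delta\|_2\le\theta+\epsilon/5$. Projecting $\Delta$ onto the span of the entries of $\Phi$ shows that
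$$\mathbb E[y\Phi]=\Sigma b^\circ+\Sigma^{1/2}d\quad\text{for some $d$ with }\|d\|\le\|\Delta\|_2 .$$
By Lemma 3 again,
$$\|b^\top\Phi-f^\circ\|_2=\|\Sigma^{1/2}(b-b^\circ)\|\le\frac\epsilon5+\frac{\|b^\circ\|}{\sqrt{H_2}}+\|d\|\le\frac{3\epsilon}5+\theta .$$
Hence $\|b^\top\Phi-f\|_2\le4\epsilon/5+\theta$, where $\theta\le\nu\le\epsilon/15$.

### A.5 Completing the proof

The algorithm is deterministic given its answers. We have shown that, as long as the earlier answers are $\nu$-accurate, each request is a valid query. The number of queries and their dimensions are polynomial. All features can be evaluated in polynomial time by following the recursion for $s_j$.

Choose $C$ so that $(\epsilon/k)^C\le\beta_0$, where $\beta_0\le\nu^2$ is the threshold in Lemma 4 of Appendix C. That lemma supplies all the answers with probability at least $1-\delta$.

It remains to account for an inexact split at prediction time. Couple it with an exact split of the same $x$, so that the two differ with probability at most $\nu^2$. They share the first block of $\Phi$. The second block has norm at most $1$, and $\|b\|\le3H_2$. The two predictions therefore differ in $L^2$ by at most $6H_2\nu\le\epsilon/15$. The total error is less than $\epsilon$. ∎

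## Appendix B. Bounds needed in Appendix A

**Lemma 1 (No cancellation).** Let $u$ be a real function of $z$ with $\mathbb Eu=0$ and $\|u\|_2\le1$. Then
$$-\mathbb E[f(x)u(z)u(z')]=\frac2\pi\sum_{i=1}^ka_i\int_0^\infty\big|\mathbb E[u\,e_{i,t}]\big|^2\frac{dt}{t^2}.\tag{3}$$
For every $i$ and every $t\in[0,T]$, this quantity is at least $a_i|\mathbb E[u\,e_{i,t}]|^3/(5T^2)$.

*Proof.* Since $z$ and $z'$ are independent and $u$ is centered, the product $u(z)u(z')$ is orthogonal to the constants and to $\ell^\top(z-z')$. Independence also gives
$$\mathbb E[\cos(t\,w_i^\top x)\,u(z)u(z')]=|\mathbb E[u\,e_{i,t}]|^2 .$$
Now (3) follows from (1). Fubini's theorem applies because $1-\cos\ge0$ and $\mathbb E|w_i^\top x\,u(z)u(z')|<\infty$.

The function $\varphi(s)=|\mathbb E[u\,e_{i,s}]|$ vanishes at $0$. It is $1$-Lipschitz because $\mathbb E|uX_i|\le1$. If $\varphi(t)=c$, then $c\le t$, and $\varphi(s)\ge c-(t-s)$ on $[t-c,t]$. This interval contributes at least $\frac2\pi a_ic^3/(3T^2)\ge a_ic^3/(5T^2)$ to (3). All other contributions are nonnegative. ∎

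**Lemma 2 (Pruning).** Let $g$ be a vector-valued function of $z$ with $\mathbb E[gg^\top]\preceq I$. Let $\max\{\theta,\nu\}\le\eta\le1$, and suppose that the answers are $\nu$-accurate. Then $V=\mathrm{Prune}(g,\eta)$ has at most $5/\eta^2$ columns. For each heavy $i$ and each $t\in[0,T]$,
$$\|(I-VV^\top)\,\mathbb E[g\,e_{i,t}]\|\le\omega(\eta).$$

*Proof.* By independence, $g(z)\otimes g(z')$ has second moment matrix at most $I$. So both requests made by Prune are queries, and (2) gives $\|\hat M\|_F\le2$. At most $4/\eta^2$ singular values can then exceed $\eta$. This proves the bound on the number of columns.

Let $c$ be a real unit vector orthogonal to the columns of $V$, and put $u=c^\top g$. Since $c^\top\hat\mu=0$ and $\|\hat Mc\|\le\eta$,
$$|\mathbb Eu|\le\eta,\qquad|\mathbb E[y\,u(z)u(z')]|\le2\eta .$$
Let $u_0=u-\mathbb Eu$. Then $\|u_0\|_2\le\|u\|_2\le1$ and $\|u(z)u(z')-u_0(z)u_0(z')\|_2\le2\eta$. It follows that
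$$|\mathbb E[f(x)u_0(z)u_0(z')]|\le4\eta+\theta\le5\eta .$$
Lemma 1 now gives
$$|\mathbb E[u\,e_{i,t}]|\le(25T^2\eta/a_*)^{1/3}+\eta\le4(T^2\eta/a_*)^{1/3}.$$
Since $c$ was arbitrary, the right side bounds the norms of both the real and the imaginary part of $(I-VV^\top)\mathbb E[g\,e_{i,t}]$. The lemma follows because $4\sqrt2<6$. ∎

**Lemma 3 (Richardson's iteration).** Suppose that $\|v^\top\Phi\|_p\le\|v\|$ for all $v$. Put $\Sigma=\mathbb E[\Phi\Phi^\top]$ and $A=\sum_{j=0}^{H-1}(I-\Sigma)^j$. Then
$$\|A\|\le H,\qquad\|\Sigma^{1/2}(I-A\Sigma)\|\le H^{-1/2},\qquad\|\Sigma^{1/2}A\Sigma^{1/2}\|\le1 .$$
If $\|v\|\le2$, $2H^2\nu\le1$ and the answers are $\nu$-accurate, then $\|\mathrm{Solve}(\Phi,v,H)-Av\|\le2H^2\nu$.

*Proof.* The first three bounds follow from $0\preceq\Sigma\preceq I$, the identity $I-A\Sigma=(I-\Sigma)^H$, and the inequality $s(1-s)^{2H}\le1/H$ on $[0,1]$.

For $b_j\ne0$, the query $(b_j^\top\Phi/\|b_j\|,\ \Phi)$ estimates $\Sigma b_j$ to within $\nu\|b_j\|$. For $b_j=0$ the estimate is $0$. Let $d_j$ be the distance from $b_j$ to the exact iterate $\sum_{l<j}(I-\Sigma)^lv$. Then $d_0=0$ and $d_{j+1}\le d_j+\nu(2j+d_j)$. By induction, $d_j\le2H\nu j\le1$ for all $j\le H$. ∎

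## Appendix C. Answering queries from a poisoned sample

We use the following published result.

**Fact ([23, Proposition 1.5]).** There are an absolute constant $c_0>0$ and a polynomial-time estimator with the following property. Draw $N$ independent vectors from a distribution on $\mathbb R^D$ with covariance at most $K^2I$. Let an adversary inspect them and replace at most $\beta'N$ of them. If $\beta'+\log(1/\delta')/N\le c_0$, then with probability at least $1-\delta'$ the estimator returns the mean up to Euclidean error
$$O\Big(K\big(\sqrt{\beta'}+\sqrt{D\log(2D)/N}+\sqrt{\log(1/\delta')/N}\big)\Big).$$

**Lemma 4.** Let $\nu\le1$, $K=(4/\nu)^{1/\kappa}$ and $\beta_0=c_1\nu^2/K^2$, where $c_1\le1$ is a small absolute constant. Consider a deterministic adaptive procedure which, as long as its answers are $\nu$-accurate, asks at most $Q$ efficiently computable queries of dimension at most $D$. Suppose that $\theta$, $\beta$ and the error of the splitter are at most $\beta_0$.

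Then, with probability at least $1-\delta$, all the queries can be answered $\nu$-accurately in polynomial time from one $(\theta,\beta)$-poisoned sample of size $\mathrm{poly}(Q,D,1/\nu,\log(1/\delta))$.

*Proof.* *Bounding the multiplier.* Attach to each example an independent variable $\rho$, uniform on $[-K,K]$. For a query $(U,\Phi)$, put $\tilde U=K\operatorname{sign}(U-\rho)$. Averaging $\tilde U$ over $\rho$ gives $U$ clipped to $[-K,K]$, which is within $K^{-\kappa}=\nu/4$ of $U$ in $L^2$. By (2), the mean of $\tilde U\Phi$ is within $\nu/4$ of $\mathbb E[U\Phi]$. Its covariance is at most $K^2I$.

*Counting corrupted entries.* Couple the learner's split sample with an ideal sample of independent, unattacked, exactly split examples, using the same variables $\rho$. The value of $\tilde U\Phi$ at an example can differ from its ideal value for three reasons.

- The example was replaced. This happens at most $\beta_0N$ times.
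- The split differs from the exact one. Under an optimal coupling this happens independently across examples, each time with probability at most $\beta_0$.
- The distortion of $y$ changed $\operatorname{sign}(y-\rho)$. The variables $\rho$ are drawn after the attack. Given the attack, this happens independently across examples, each time with probability at most $\theta\le\beta_0$.

By Hoeffding's inequality, with probability at least $1-\delta/2$ at most $5\beta_0N$ examples are affected, for all queries simultaneously.

*Adaptivity.* Answer each query by applying the Fact, with $\beta'=5\beta_0$, to the observed values of $\tilde U\Phi$. Round the result to the grid of spacing $\nu/(4\sqrt D)$.

Accurate answers have norm at most $2$. Hence the queries that can follow a sequence of accurate grid-valued answers form a set of size at most
$$Z=Q\big(17\sqrt D/\nu\big)^{DQ}.$$
This set does not depend on the sample. Take $\delta'=\delta/(2Z)$, and note that $\log Z$ is polynomial. For small $c_1$ and polynomial $N$, the error in the Fact is at most $\nu/2$. A union bound makes this hold for every query in the set.

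Clipping and rounding each add at most $\nu/4$. By induction on the number of queries asked, every query lies in the set and every answer is $\nu$-accurate. ∎

## Appendix D. Proof of Corollary 1

**Unknown product distributions.** Let $\varphi_j$ be the characteristic function of $x_j$. Because $x_j$ is symmetric and infinitely divisible, $\varphi_j$ is positive and $\sqrt{\varphi_j}$ is the characteristic function of a symmetric variable $z_j$ [24]. Taking the $z_j$ independent gives Assumption 1.

Jensen's inequality gives $\|z_j\|_p\le\|x_j\|_p\le1/4$. By symmetry and the inequalities of Khintchine and Minkowski,
$$\|v^\top z\|_p\le3^{1/4}\Big\|\sum_jv_j^2z_j^2\Big\|_{p/2}^{1/2}\le\frac{\|v\|}2 .$$

We first smooth the inputs. Add independent $\mathcal N(0,2\varsigma^2I)$ noise to each training and test input, and call the result $\tilde x$. Here $\varsigma\le1/4$ is a sufficiently high fixed power of $\epsilon/k$. The halves of $\tilde x$ are the old halves plus $\mathcal N(0,\varsigma^2I)$ noise, and they satisfy Assumption 2. Also $\|f(\tilde x)-f(x)\|_2\le3\varsigma$. Smoothing therefore raises both $\theta$ and the final error by at most $3\varsigma$.

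The $j$th coordinate of a smoothed half has density
$$q_j(u)=\frac1{2\pi}\int_{\mathbb R}\cos(tu)\sqrt{\varphi_j(t)}\,e^{-\varsigma^2t^2/2}\,dt .$$
This density is $\varsigma^{-2}$-Lipschitz and has mass at most $M^{-2}$ outside $[-M,M]$. So, to build a histogram density $\hat q_j$ within total variation distance $\xi$ of $q_j$, it suffices to evaluate $q_j$ to inverse-polynomial accuracy on a grid of polynomial size and range.

The function $\varphi_j$ is $1$-Lipschitz, and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ for $a,b\ge0$. Hence a Riemann sum with polynomially many nodes achieves this accuracy, given the values of $\varphi_j$ at the nodes to inverse-polynomial accuracy. By Hoeffding's inequality, the positive parts of the empirical means of $\cos(tx_j)$ supply these values. The total cost is $\mathrm{poly}(n,1/\varsigma,1/\xi,\log(1/\delta))$.

To split $\tilde x$, draw each $z_j$ independently from the piecewise constant density proportional to $\hat q_j(u)\hat q_j(u-\tilde x_j)$. If this function vanishes almost everywhere, take $z_j=0$. Set $z'=z-\tilde x$.

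Let $\hat{\mathcal Q}$ be the product of the densities $\hat q_j$. If $\tilde x$ were a difference of two independent draws from $\hat{\mathcal Q}$, the output would have law exactly $\hat{\mathcal Q}\otimes\hat{\mathcal Q}$. Using the true law of $\tilde x$ changes the output law by at most $2n\xi$ in total variation. Also, $\hat{\mathcal Q}\otimes\hat{\mathcal Q}$ is within $2n\xi$ of the true law of the halves. So the splitter has error at most $4n\xi$.

Choose $4n\xi\le(\epsilon/2k)^C$ and apply Theorem 1 with accuracy $\epsilon/2$ and failure probability $\delta/2$. This proves the statement, with a larger constant $C$.

**Log-concave halves.** Given $x$, the half $z$ has density proportional to $\exp(-P(z)-P(z-x))$. The Hessian of this potential lies between $2\mu I$ and $2\Lambda I$. Gradient descent locates its minimizer. The Langevin algorithm then samples from the density to total variation error $\xi$ in $\mathrm{poly}(n,\Lambda/\mu,1/\xi)$ gradient evaluations [26]. This gives a splitter with error $\xi$.

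**Observed pairs.** The pairs are already split exactly, and Appendices A–C apply as written. ∎

## Appendix E. Proof of Theorem 2

For every even $r\ge2$ and an absolute constant $c_2>0$,
$$\frac{c_2}{\sqrt r}\le I_r:=\frac2\pi\int_0^\infty\frac{\sin^rt}{t^2}\,dt\le1 .\tag{4}$$
The lower bound comes from the range $|t-\pi/2|\le r^{-1/2}$, where $\sin^rt\ge1/2$. The upper bound follows from $I_r\le I_2=1$.

**Part 1.** For a set $S$ of $r$ coordinates, put $\chi_S(x)=\prod_{j\in S}x_j$. Let $s$ be uniform on $\{\pm1\}^S$, and define
$$f_S(x)=r^{-1/2}\,\mathbb E_s\big[(1+\chi_S(s))\,|s^\top x_S|\big].$$
Only $2^{r-1}$ terms are nonzero, so $f_S\in\mathcal F_k$. Substituting $s_jx_j$ for $s_j$ shows that $f_S=\alpha_0+\alpha_1\chi_S$, with $\alpha_0$ and $\alpha_1$ independent of $S$. Since $\mathbb E_s[\chi_S(s)\exp(\mathrm it\sum_js_j)]=(\mathrm i\sin t)^r$, formula (1) gives
$$|\alpha_1|=r^{-1/2}I_r\ge c_2/r .$$
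The functions $f_S$ are at mutual distance $\sqrt2|\alpha_1|$. So no predictor is within $c_2/(2r)$ of two of them.

The rest is the standard argument for parities [27]. For a query $\phi$, write $\phi(x,\alpha_0\pm\alpha_1)=\phi_0(x)\pm\phi_1(x)$, where $|\phi_1|\le1$. Its expectation under the target $f_S$ is $\mathbb E\phi_0+\mathbb E[\phi_1\chi_S]$. By Parseval's identity, the answer $\mathbb E\phi_0$ is admissible for all but $\nu^{-2}$ sets $S$. Let the oracle give this answer whenever it is admissible.

Fix the algorithm's random bits. It then produces the same output for all but $Q\nu^{-2}$ sets, and this output is accurate for at most one of them. Averaging over $S$ and the random bits proves part 1.

**Part 2.** Here $x\in\{0,\pm1\}^n$. Its support is uniformly random and its nonzero entries have independent uniform signs. To split $x$, take $z_j=x_j/2$ on the support and a uniform value in $\{\pm\frac12\}$ elsewhere. Let $m$ be the size of the support. For $b\in\{0,1\}^n$, put $\chi_b(x)=\prod_{j:x_j\ne0}(-1)^{b_j}$.

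*A very wide network that hides a parity.* Let $M=4n$. Draw $w$ with independent coordinates, where $w_j+M/2$ is a $\mathrm{Binomial}(M,1/2)$ variable conditioned to have parity $b_j$. Since $4$ divides $M$,
$$\mathbb Ee^{\mathrm itw_j}=\cos^M(t/2)+(-1)^{b_j}\sin^M(t/2).$$
For $m\ge1$, multiplying over the support of $x$ gives
$$\mathbb E_w\cos(t\,w^\top x)=\cos^{Mm}(t/2)+\chi_b(x)\sin^{Mm}(t/2)+\text{mixed terms}.$$
There are fewer than $2^n$ mixed terms. Each is at most $\cos^M(t/2)\sin^M(t/2)=2^{-M}\sin^Mt$ in absolute value. By (1) and (4),
$$\Big|\mathbb E_w|w^\top x|-\big(A_m-B_m\chi_b(x)\big)\Big|\le2^{-3n}.$$
Here $A_m\le n$ is half the mean absolute value of a sum of $Mm$ random signs, and $B_m=I_{Mm}/2$ lies in $[c_2/(4n),\,1/2]$. Both numbers are binomial sums, computable in polynomial time. The same bound holds for $m=0$ with $A_0=B_0=0$.

*Reducing the width.* We use Maurey's sampling argument. Put $Z=4n^{3/2}$, so that $\|w\|\le Z/2$. The average of $|w^\top x|/Z$ over $k$ independent draws of $w$ belongs to $\mathcal F_k$. Its expected squared $L^2$ distance from $\mathbb E_w|w^\top x|/Z$ is at most $1/(8k)$. Hence, for $k=n^D$ and large $n$, some $f\in\mathcal F_k$ is within $k^{-1/2}$ of
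$$F_b(x)=\big(A_m-B_m\chi_b(x)\big)/Z .$$

*The reduction.* Write an LPN example as $(a,\xi)$, where $\xi\in\{\pm1\}$ and $\mathbb E[\xi\mid a]=\frac12(-1)^{a^\top b}$. Obtain $x$ by giving the entries of $a$ independent random signs, and set $y=(A_m-2B_m\xi)/Z$. Then $|y|\le1$ and $\mathbb E[y\mid x]=F_b(x)$. These examples form a $(k^{-1/2},0)$-poisoned sample for $f$.

A successful learner returns $h$ with $\|h-F_b\|_2\le\epsilon+k^{-1/2}\le2n^{-3}$. For $m\ge1$ we have $B_m/Z=\Omega(n^{-5/2})$. By Markov's inequality, the sign of $A_m/Z-h(x)$ equals $(-1)^{a^\top b}$ except with probability $O(1/n)$.

To recover $b_j$, compare these predictions at a random $a$ and at $a$ with its $j$th bit flipped. Take the majority over $O(\log n)$ independent trials. This recovers $b$ in polynomial time, contradicting the LPN assumption. ∎
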